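# CONDITIONAL RESAMPLING IN LARGE SPARSE CONTINGENCY TABLES: POLYNOMIAL MIXING ON TYPICAL FIBERS

Claude

*Autonomous unpublished manuscript*

*Abstract.* Exact tests of a log-linear model require tables drawn from the conditional distribution given the sufficient margins. It is shown that the Metropolis chain with basic moves, started at the observed table, approximates this distribution in polynomial time, with probability tending to one under the model. The result holds for every hierarchical model, decomposable or not, with a fixed number of factors having of order $k$ levels each. The cell expectations must be polynomially bounded and at least $k^{-c}$, where $c>0$ depends on the model. For the model of no three-factor interaction every $c<1$ is allowed, and the chain fails for tables with all expectations equal to $k^{-c}$, $1<c<3/2$.

*AMS subject classifications.* Primary 62H17; secondary 62F40, 60J10.

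*Key words and phrases.* Conditional bootstrap, exact test, indecomposable log-linear models, Markov bases, mixing time, sparse contingency tables.

## 1. Introduction

When a contingency table is too sparse for classical approximations, one turns to resampling. Sauermann (1989) studied the parametric bootstrap in this setting. He proved its consistency for linear contrasts of the maximum likelihood estimator (mle) when $\kappa p^{2/3}(\log p)^{1/3}\to0$. Here $p$ is the dimension of the model and $\kappa$ is the largest asymptotic variance of a fitted log expectation. His theorem is confined to decomposable models.

For critical values of tests there is a second scheme, which draws new tables with the observed sufficient margins. This conditional bootstrap has three advantages:

1. Its target does not depend on the unknown parameter, so there is no plug-in error in any dimension.
2. It is valid for every statistic.
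3. It does not need the mle.

The difficulty is to carry it out, and decomposability is again the dividing line. In decomposable models the tables can be drawn directly [Lauritzen (1996)]. For other models Diaconis and Sturmfels (1998) proposed a Metropolis chain on the *fiber*, the set of tables with the given margins.

Already for three-way tables with fixed two-way margins the worst case is bad. It is NP-complete to decide whether a fiber is empty [Irving and Jerrum (1994)], and no moves of bounded size connect all fibers [De Loera and Onn (2006)]. In practice one uses small moves with some relaxation [Bunea and Besag (2000)] or importance sampling [Chen, Dinwoodie and Sullivant (2006)]. See Almendra-Hernández, De Loera and Petrović (2024) for a survey. The device of Besag and Clifford (1989) gives a valid test from a chain that does not mix, but that test need not resemble the exact one. Polynomial algorithms are known for the uniform distribution on two-way tables [Dyer, Kannan and Mount (1997); for arbitrary margins, OpenAI (2026)]. We know of no polynomial guarantee, for any algorithm, for the exact test in three-way tables whose three dimensions grow while the cell expectations stay bounded.

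We prove such a guarantee for the fibers that the model itself generates. It covers every hierarchical model with a fixed number of factors and comparable numbers of levels, and it allows the cell expectations to tend to zero at a polynomial rate. The algorithm is the ordinary chain with basic moves, which in general is not irreducible.

For $k\times k\times k$ tables with no three-factor interaction the exponent of sparsity is determined. If all cell expectations are of the same order $\underline m$, then $p\asymp k^2$ and $\kappa\asymp1/(k\underline m)$. Sauermann's condition would then require $\underline m\gg k^{1/3}$. The conditional bootstrap can be carried out as soon as $\underline m\ge k^{-1+\varepsilon}$, that is, with $p^{1+\varepsilon}$ observations for any $\varepsilon>0$. The two results have different targets: ours concerns test statistics and says nothing about the law of the mle, which is constant on fibers.

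Section 2 contains notation and the definition of the chain. The results are stated in Section 3. Section 4 proves a criterion for general designs, and Section 5 verifies it for hierarchical models. Section 6 gives the example in which the chain fails and discusses the limits of the results.

## 2. Preliminaries

A table is a vector $x\in\mathbb N^I$, where $I$ is the finite set of cells. We also regard it as a set of labelled points, $x_i$ of them in cell $i$. Write $|x|=\sum|x_i|$ for the size, $e_i$ for the unit vectors, and

$$x!=\prod x_i!,\qquad m^x=\prod m_i^{x_i},\qquad (y)_x=\prod y_i(y_i-1)\cdots(y_i-x_i+1).$$

The notation $n\sim\mathscr P(m)$ means that the $n_i$ are independent Poisson variables with means $m_i>0$. The probability function of $n$ is $P$, and

$$E[(n)_xF(n)]=m^xEF(n+x).\tag{2.1}$$

A design is an integer matrix $A$ with columns $a_i$, $i\in I$, and row space $H$. Put $S=An$, and let $\pi_s$ be the law of $n$ given $S=s$. Under the log-linear model $\log m\in H$ we have $\pi_s(x)\propto1/x!$ on the fiber $\{x:Ax=s\}$.

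A *move* is a vector $b=b^+-b^-\in\mathbb Z^I$ with $Ab=0$. Let $\mathcal B=-\mathcal B$ be a finite set of nonzero moves. From $x$ the chain picks $b\in\mathcal B$ uniformly. If $x+b\ge0$, it goes there with probability

$$\tfrac12\min\{1,\ m^bx!/(x+b)!\},$$

and otherwise it stays. Under the model $m^b=1$, so the chain does not depend on $m$. Its kernel $Q$ is reversible for $P$ and for every $\pi_s$. We study the nonincreasing function

$$\delta(t)=E\,\|Q^t(n,\cdot)-\pi_S\|_{TV}.$$

If $n'$ is obtained from $n$ by one step, the Dirichlet form is $\mathcal E(f)=\frac12E(f(n')-f(n))^2$.

For factorial tables $I=\prod_{j=1}^d\{1,\dots,k_j\}$. A hierarchical model is given by a generating class of proper subsets of $\{1,\dots,d\}$, and $A$ maps a table to the corresponding margins. Let $\mathfrak F$ consist of all subsets of the generators. For cells $i,o$, let $(i_G,o)$ be the cell that agrees with $i$ on $G$ and with $o$ elsewhere. Put

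$$b(i,o)=e_i-\sum_{G\in\mathfrak F}\mu_Ge_{(i_G,o)},\qquad \mu_G=\sum_{G\subseteq F\in\mathfrak F}(-1)^{|F\setminus G|},\qquad \mu=\sum_{G\in\mathfrak F}\max(\mu_G,0).$$

Equivalently,

$$b(i,o)=\sum_{F\notin\mathfrak F}\ \bigotimes_{j\in F}(e_{i_j}-e_{o_j})\otimes\bigotimes_{j\notin F}e_{o_j},$$

which shows that $b(i,o)$ is a move. The nonzero vectors $\pm b(i,o)$ are the *basic moves*. In a decomposable model $\mu$ is the number of generators. In the model of no three-factor interaction $\mu=4$, and the basic moves are the usual alternating patterns on $2\times2\times2$ subtables.

Let $D_if(x)=f(x+e_i)-f(x)$, so that $(1+D)^yf(x)=f(x+y)$. For a polynomial $W=\sum_xW_xD^x$ and a random table $\tau$ of bounded size, put

$$\|W\|^2=\sum_xW_x^2/m^x,\qquad U(\tau)=E(1+D)^\tau-1 .$$

The norm always refers to the expectations of the Poisson table under discussion. Finally, put

$$\operatorname{osc}_\ell f(x)=\max\{|f(y)-f(x)|:\ y\ge0,\ Ay=Ax,\ |y-x|\le\ell\}.$$

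## 3. Consistency of the conditional bootstrap

**THEOREM.** *Fix a generating class on $d$ factors and positive numbers $\varepsilon,M,q$. Let $k\le k_j\le Mk$ for all $j$, let $n\sim\mathscr P(m)$ with $m_i\le k^M$, and let $\mathcal B$ be the set of basic moves. There is a constant $C$, depending only on the fixed quantities, for which (a) and (b) hold whenever $k\ge C$.*

(a) *If $m_i\ge k^{-1/\mu+\varepsilon}$ for all $i$, then $\delta(t)\le k^{-q}$ for all $t\ge k^C$.*

(b) *In the three-way model of no three-factor interaction, the same conclusion holds if $m_i\ge k^{-1+\varepsilon}$ for all $i$.*

(c) *In that model let all $k_j=k$ and all $m_i=k^{-1-\varepsilon}$, where $0<\varepsilon<1/2$. Then $\inf_t\delta(t)\to1$ as $k\to\infty$.*

Parts (a) and (b) do not require the $m_i$ to be of the same order. Nor do they require $\log m\in H$. They therefore cover models with a known offset, where $m^b$ is known. They also hold under multinomial sampling. That law is obtained from $\mathscr P(m)$ by conditioning on the total count, an event whose probability is at least a fixed negative power of $k$.

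**COROLLARY.** *Assume the conditions of (a) or (b) and $\log m\in H$. Generate $B$ tables by independent runs of length $t\ge k^C$ from $n$. They can be coupled with $B$ conditionally independent draws from $\pi_S$ so that all of them agree with probability at least $1-Bk^{-q}$.*

This follows by maximal coupling. Thus, for every statistic, the Monte Carlo test of nominal level $\alpha$ has level at most $\alpha+Bk^{-q}$. If $Bk^{-q}\to0$, it agrees with the test based on exact draws with probability tending to one, both under the model and under contiguous alternatives.

Parts (a) and (b) follow from a result on general designs. Fix an integer $r\ge2$ and $\varepsilon>0$. Call a finite family $(\tau_v)$ of random tables *spread* if $|\tau_v|\le r$ and

$$\sum_v\Pr(\tau_v\ge x)\le rk^{-\varepsilon}m^x\qquad\text{for all tables }x\ne0 .$$

This adapts the spread measures used in the theory of thresholds [Frankston, Kahn, Narayanan and Park (2021)]. Consider the following conditions.

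**(C.1)** $|I|\le k^r$ and $k^{-r}\le m_i\le k^r$. The members of $\mathcal B$ have size at most $r$, and every move $b$ is a sum of at most $r|b|$ of them.

**(C.2)** For each cell $i$ there is a random pair of tables $(\alpha_i,\beta_i)$ such that $|\alpha_i|\le r$ and $\beta_i$, as a family of one, is spread. Moreover, $e_i+\alpha_i$ can be turned into $\beta_i$ by at most $r$ moves from $\mathcal B$ without creating negative entries.

**(C.3)** There are linearly independent vectors $s_v$, $v\in V$, and integers $c_{iv}$ such that $a_i=\sum_vc_{iv}s_v$ and $\sum_v|c_{iv}|\le r$. For each $v$ there is a random pair of tables $(\gamma_v^+,\gamma_v^-)$, called a *switch*, with $A\gamma_v^+-A\gamma_v^-=s_v$. The families $(\gamma_v^+)$ and $(\gamma_v^-)$ are spread.

**PROPOSITION 1.** *For all $r,\varepsilon,q$ there is a $C$ such that (C.1)–(C.3) and $k\ge C$ imply $\delta(t)\le k^{-q}$ for all $t\ge k^C$.*

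The proof is phrased for sequences of models and functions along which $k\to\infty$, with $r$ and $\varepsilon$ fixed. The index of the sequence is suppressed. A quantity is *moderate* if it is $O(k^c)$ for some $c$, and *negligible* if it is $O(k^{-q})$ for every $q$. We write $X\approx Y$ if $E|X-Y|$ is negligible. The letter $C$ denotes constants that may depend on any fixed parameter.

Two remarks will be used repeatedly. First, a conclusion that holds for every sequence of choices, say of a cell, holds for the worst choice and hence uniformly. Second, if $X\ge0$ and $X\approx0$, then $X$ has a negligible bound outside an event of negligible probability, by Markov's inequality. This allows us to apply a statement conditionally and then average.

The main step is a weak Poincaré inequality in the sense of Röckner and Wang (2001).

**PROPOSITION 2.** *Assume (C.1)–(C.3). If $|f|\le1$ and $\mathcal E(f)$ is negligible, then $f(n)\approx E[f(n)\mid S]$.*

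It rests on two further propositions. The first says that, given $S$, a nearly invariant function does not depend on any set of cells whose complement carries enough switches. It concerns a table $n\sim\mathscr P(w)$ on a disjoint union $J=J_0\cup J_1$, under the following condition.

**(R)** The quantities $|J|$, $\max w_i$ and $\max1/w_i$ are moderate. There are $s_v$, $c_{iv}$ and switches as in (C.3), except that the requirement of being spread is replaced by this one: the $\gamma_v^\pm$ have size at most $r$, are supported in $J_0$, and satisfy $\|U(\gamma_v^\pm)\|\le\eta$, where $\eta=O(k^{-\varepsilon'})$ for some $\varepsilon'>0$.

**PROPOSITION 3.** *Assume (R). If $|f|\le1$ and $\operatorname{osc}_{3r^2}f(n)\approx0$, then*

$$E[f(n)\mid S,n_{J_1}]\approx E[f(n)\mid S].$$

The second says that a Poisson table contains an independent collection of planted patterns.

**PROPOSITION 4.** *Let $|I|$, $\max w_i$ and $\max1/w_i$ be moderate. Let $\rho_x\ge0$ be given for the tables $x$ with $1\le|x|\le r$, and suppose that*

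$$\sum_{x\ge y}\rho_x\le\theta w^y\qquad\text{for all }y\ne0,$$

*where $\theta=O(k^{-\varepsilon'})$ for some $\varepsilon'>0$. Put $z=\sum_xN_xx$, with independent Poisson variables $N_x$ of means $\rho_x$. Then there is a random table $\xi$, independent of $z$, such that the law of $\xi+z$ has negligible total variation distance from $\mathscr P(w)$.*

To prove Proposition 2 we plant many switches in one half of the table. Their settings behave like additional cells with large expectations, one pair for each $s_v$. We then apply Proposition 3 twice, once to these new cells and once to the two halves of the original table.

## 4. Proofs—general designs

**LEMMA 1.** *Let $n\sim\mathscr P(m)$, put $X_i=\sqrt{m_i}D_i$, and let all polynomials have bounded degree.*

(i) $|E\,WF(n)|\le C\|W\|\,(EF(n)^2)^{1/2}$.

(ii) $\|WW'\|\le C\|W\|\|W'\|$ *and* $\|\sum_iX_iW_i\|^2\le C\sum_i\|W_i\|^2$.

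(iii) *If $\tau$ belongs to a spread family, then $\|U(\tau)\|^2\le Ck^{-\varepsilon}$.*

(iv) *Let $\max m_i$ and $\max1/m_i$ be moderate. If $F$ and $|x|$ are bounded and $F(n)\approx0$, then $F(n+x)\approx0$.*

PROOF. Part (i) follows from the Schwarz inequality and Parseval's identity for Charlier polynomials,

$$EF(n)^2=\sum_x\frac{m^x}{x!}\,(E\,D^xF(n))^2$$

[see Last and Penrose (2011)].

For (ii), observe that $\|W\|$ is the Euclidean norm of the coefficients of $W$ in the variables $X_i$, and that each monomial has a bounded number of factorizations.

For (iii), the coefficient of $D^x$ in $U(\tau)$ is at most $C\Pr(\tau\ge x)$. Hence $\|U(\tau)\|^2\le Ck^{-\varepsilon}\sum_x\Pr(\tau\ge x)\le Ck^{-\varepsilon}$.

Part (iv) follows from (2.1) and the Schwarz inequality. □

**LEMMA 2.** *Assume (R). Let $F$ be bounded, with $\operatorname{osc}_{3r^2}F(n)\approx0$ and $E[F(n)\mid S]=0$. Then $E[n_iF(n)\mid S]\approx0$ for every cell $i$.*

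PROOF. Multiplying $F$ by a sign that depends on $S$ preserves the hypotheses. It is therefore enough to show that $E[n_iF(n)]=w_iE\,D_iF(n)$ is negligible. Put $\Lambda(W)=E\,WF(n)$ and

$$\lambda_j=\sup\{|\Lambda(W)|:\deg W\le j,\ \|W\|\le1\}.$$

Each $\lambda_j$ is bounded, by Lemma 1(i). Fix $q$. We shall find $j_0$ such that, for every fixed $j$,

$$\lambda_j\le C\eta\,\lambda_{j+j_0}+Ck^{-q}.\tag{4.1}$$

A bounded number of iterations then gives $\lambda_1=O(k^{-q})$, which proves the lemma.

*Step 1: an identity for $D_i$.* Write $U_v^\pm=U(\gamma_v^\pm)$, and let $c_{iv}^\pm$ be the positive and negative parts of $c_{iv}$. Put

$$p_i=\prod_v(1+U_v^+)^{c_{iv}^+}(1+U_v^-)^{c_{iv}^-},\qquad \bar p_i=\prod_v(1+U_v^-)^{c_{iv}^+}(1+U_v^+)^{c_{iv}^-},$$

and $G_i=(1+D_i)\bar p_i-p_i$. Use one independent copy of the switch for each corresponding pair of factors in $p_i$ and $\bar p_i$. This exhibits $G_i$ as an average of differences $(1+D)^x-(1+D)^y$ with $Ax=Ay$ and $|x|+|y|\le3r^2$. For each such pair $F(n+x)\approx F(n+y)$, by Lemma 1(iv). By Lemma 1(i),

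$$\Lambda(G_iW)\text{ is negligible if }\deg W\text{ is bounded and }\|W\|\text{ is moderate}.\tag{4.2}$$

Treat the $U_v^\pm$ for a moment as formal variables. The power series $\vartheta=\log(p_i/\bar p_i)$ and $\psi=\vartheta/(e^\vartheta-1)$ satisfy

$$D_i=\vartheta+D_i(1-\psi)+G_i\psi/\bar p_i .$$

Truncate the three series $\vartheta$, $1-\psi$ and $\psi/\bar p_i$ to degree less than $u$ in the $U_v^\pm$. This gives a polynomial identity

$$D_i=\sum_vc_{iv}\phi_v+D_i\Xi_i+G_iY_i+R_i .\tag{4.3}$$

Here $\phi_v$, the truncation of $\log(1+U_v^+)-\log(1+U_v^-)$, does not depend on $i$. The remainder $R_i$ is at most linear in the displayed $D_i$, and its terms have degree at least $u$ in the $U_v^\pm$. Up to renaming there are only finitely many patterns $(c_{iv})_v$, so all coefficients are bounded. Lemma 1(ii) gives

$$\|\Xi_i\|\le C\eta,\qquad\|Y_i\|\le C,\qquad\|R_i\|\le C\eta^u(1+w_i^{-1/2}).$$

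Choose $u$ so that $\eta^u\sum_i(1+\sqrt{w_i})=O(k^{-q})$, and let $j_0$ be a bound for the degrees of the $\Xi_i$.

*Step 2: directions normal to the model.* Let $\mathcal T=\{(\sqrt{w_i}h_i)_i:h\in H\}$, and let $\Pi$ be the orthogonal projection onto $\mathcal T$. We have $\Lambda(1)=0$, so it suffices to treat homogeneous polynomials of each degree $j\ge1$. Such a polynomial of norm one has the form

$$T(X)=\sum T_{i_1\dots i_j}X_{i_1}\cdots X_{i_j},\qquad X_i=\sqrt{w_i}D_i,$$

for a tensor $T$ of Euclidean norm one. Decompose

$$T=\Pi^{\otimes j}T+\sum_{l=1}^j\big(\Pi^{\otimes(l-1)}\otimes(\mathrm{Id}-\Pi)\otimes\mathrm{Id}^{\otimes(j-l)}\big)T .$$

Each term of the sum gives a polynomial $\sum_iX_iW_i$ with $\sum_i\|W_i\|^2\le C$ and $\sum_i\sqrt{w_i}h_iW_i=0$ for all $h\in H$.

Since the $s_v$ are linearly independent, $(c_{iv})_i$ belongs to $H$ for each $v$. So when (4.3) is multiplied by $\sqrt{w_i}W_i$ and summed over $i$, its first term disappears. By (4.2) and the choice of $u$,

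$$\Lambda\Big(\sum_iX_iW_i\Big)=\Lambda\Big(\sum_iX_i\Xi_iW_i\Big)+O(k^{-q}).$$

The polynomial on the right has degree at most $j+j_0$ and norm at most $C\eta$, by Lemma 1(ii). These terms therefore satisfy the bound (4.1).

*Step 3: directions tangent to the model.* For $h\in H$ we have

$$h_i=\sum_vc_{iv}\,(h,E\gamma_v^+-E\gamma_v^-).$$

The vector $E\gamma_v^\pm$ consists of the linear coefficients of $U_v^\pm$. Hence $|h_i|\le C\eta(\sum_lw_lh_l^2)^{1/2}$, that is, $\|\Pi e_i\|_2\le C\eta\sqrt{w_i}$.

Define $M_l:\mathcal T^{\otimes l}\to\mathbb R^J$ by $(M_lT)_i=w_i^{(1-l)/2}T_{i\dots i}$. The entry $T_{i\dots i}$ is the inner product of the $i$th slice of $T$ with $(\Pi e_i)^{\otimes(l-1)}$. So $M_l$ has operator norm at most $(C\eta)^{l-1}$.

For $h\in H$, the density of $\mathscr P(we^h)$ with respect to $\mathscr P(w)$ is a function of $S$. Thus $F$ has mean zero under $\mathscr P(we^h)$. Put $h=t_1h^1+\dots+t_jh^j$ and differentiate once in each $t_l$ at zero. A derivative with respect to the $i$th Poisson mean acts on $F$ as $D_i$, so

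$$\sum_{\mathcal Q}\Lambda\Big(\prod_{Z\in\mathcal Q}\ \sum_iw_i\Big(\prod_{l\in Z}h_i^l\Big)D_i\Big)=0,$$

where $\mathcal Q$ runs over the partitions of $\{1,\dots,j\}$. By multilinearity, for every $T\in\mathcal T^{\otimes j}$,

$$\sum_{\mathcal Q}\Lambda\Big(\big(\textstyle\bigotimes_{Z\in\mathcal Q}M_{|Z|}\,T\big)(X)\Big)=0 .$$

The partition into singletons contributes $\Lambda(T(X))$. Every other partition contributes at most $C\eta\lambda_j\|T\|_2$ in absolute value. Applied to $\Pi^{\otimes j}T$, this completes the proof of (4.1). □

PROOF OF PROPOSITION 3. We reveal the cells one at a time, as in the martingale method of Lu and Yau (1993). Fix $q$. Split each cell of $J_1$ into a moderate number of copies, with equal expectations and the same column, so that the new expectations $w'_l$ satisfy $\sum_l(w'_l)^2\le k^{-q}$. Regard $f$ as a function of the refined table. This does not increase its oscillation.

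Number the new cells $1,\dots,N$ and let $\mathcal F_l=\sigma(S,n_1,\dots,n_l)$. Put $F_l=f(n)-E[f(n)\mid\mathcal F_{l-1}]$. Given $n_1,\dots,n_{l-1}$, the remaining cells satisfy (R), because the switches lie in $J_0$. Lemma 2, applied conditionally, gives $E[n_lF_l\mid\mathcal F_{l-1}]\approx0$. Now

$$E\big|E[F_l\mid\mathcal F_l]\big|=\sum_{y\ge0}E\big|E[F_l1(n_l=y)\mid\mathcal F_{l-1}]\big| .$$

The term $y=0$ is at most the sum of the others, since $E[F_l\mid\mathcal F_{l-1}]=0$. Also $|F_l|\le2$ and $E[n_l1(n_l\ge2)]\le(w_l')^2$. Therefore

$$E\big|E[F_l\mid\mathcal F_l]\big|\le2E\big|E[n_lF_l\mid\mathcal F_{l-1}]\big|+6(w'_l)^2 .$$

The variables $E[F_l\mid\mathcal F_l]$ add up to $E[f(n)\mid S,n_{J_1}]-E[f(n)\mid S]$. This difference thus has $L^1$-norm $O(k^{-q})$, and $q$ was arbitrary. □

PROOF OF PROPOSITION 4. We deconvolve by inclusion and exclusion. Positivity comes from the induction that underlies the Lovász local lemma [Shearer (1985), Scott and Sokal (2005)].

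For a set $T$ of points that forms the table $y$, put $\varpi(T)=\rho_yy!/w^y$, with $\varpi(T)=0$ if $|T|>r$. Define

$$Z(x)=\sum_{\mathcal M}\prod_{T\in\mathcal M}(-\varpi(T)),$$

where $\mathcal M$ runs over the families of disjoint nonempty sets of points of $x$. By the exponential formula,

$$\sum_xZ(x)\frac{w^xt^x}{x!}=\exp\Big(\sum_iw_it_i-\sum_y\rho_yt^y\Big).$$

Let $P$ be the probability function of $\mathscr P(w)$. Comparing generating functions shows that $\nu(x)=e^{\sum\rho_y}P(x)Z(x)$ satisfies

$$\sum_{y\le x}\nu(y)\Pr(z=x-y)=P(x).\tag{4.4}$$

The *load* of a point $\omega$ of $x$ is $\sum_{T\ni\omega}\varpi(T)$. Call $x$ *light* if all its loads are at most $2^{-r}$. Subtables of light tables are light. For light $x$ we claim that $Z(x)\ge\frac12Z(x\setminus\omega)>0$. Indeed,

$$Z(x)=Z(x\setminus\omega)-\sum_{T\ni\omega}\varpi(T)Z(x\setminus T),$$

and by induction $0<Z(x\setminus T)\le2^{r-1}Z(x\setminus\omega)$ when $\omega\in T$ and $|T|\le r$.

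Next let $n\sim\mathscr P(w)$ be independent of $z$. We show that $\zeta=\Pr(n+z\text{ is not light})$ is negligible. The factorial moment generating function of $n+z$ is

$$\exp\Big\{\sum_iw_it_i+\sum_x\rho_x\big((1+t)^x-1\big)\Big\}.$$

The coefficient of $t^y$ in the exponent is at most $Cw^y$. Hence $E(n+z)_y\le Cw^y$ for tables $y$ of bounded size.

Fix $j$, and expand the sum over all points of the $j$th power of the load as a sum over $(\omega,T_1,\dots,T_j)$. There are boundedly many patterns of overlap. For each pattern, the expectation is at most $C$ times the sum over the cells of the distinct points, a point in cell $i$ receiving weight $w_i$. Sum first over the points of $T_j$ that are not in $\{\omega\}\cup T_1\cup\dots\cup T_{j-1}$. If the other points of $T_j$ form the table $y$, then $y\neq0$, and the result is at most

$$C\sum_{x\ge y}\rho_x/w^y\le C\theta .$$

Continue with $T_{j-1},\dots,T_1$ and finally $\omega$. This gives $\zeta\le C|w|\theta^j$ for every fixed $j$, so $\zeta$ is negligible.

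Call $y$ *safe* if $\Pr(y+z\text{ is not light})\le\sqrt\zeta$. Safe tables are light, their subtables are safe, and $P(\text{safe})\ge1-\sqrt\zeta$. Let $\nu_0\ge0$ be the restriction of $\nu$ to the safe tables. By (4.4), the convolution of $\nu_0$ with the law of $z$ is at most $P$ on light tables and equals $P$ on safe tables. The second fact shows that $\nu_0$ has positive mass, and the first shows that its mass is at most $(1-\sqrt\zeta)^{-1}$.

Let $\xi$ have the law obtained by normalizing $\nu_0$. Then $\Pr(\xi+z=x)\ge(1-\sqrt\zeta)P(x)$ for safe $x$. The total variation distance is therefore at most $2\sqrt\zeta$. □

The next lemma passes from the moves in $\mathcal B$ to all moves of bounded size. A decomposition into members of $\mathcal B$ needs auxiliary points, which a sparse table usually lacks. The lemma shows that these points can be cancelled.

**LEMMA 3.** *Assume (C.1) and (C.2). If $|f|\le1$ and $\mathcal E(f)$ is negligible, then $\operatorname{osc}_\ell f(n)\approx0$ for every fixed $\ell$.*

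PROOF. For tables $x,y$ of bounded size, write $x\sim y$ if $f(n+x)\approx f(n+y)$. By Lemma 1(iv), this relation is preserved when a table of bounded size is added to both sides. For $b\in\mathcal B$,

$$\mathcal E(f)\ge\frac1{4|\mathcal B|}\sum_y\min_\pm P(y+b^\pm)\,\big(f(y+b^+)-f(y+b^-)\big)^2 .$$

Here $P(y+b^\pm)\ge k^{-r^2}(|y|+r)^{-r}P(y)$. Moreover $|\mathcal B|$ is moderate, and $|n|\le2|m|+k$ except with negligible probability. Hence $b^+\sim b^-$.

We claim that $x+e_i\sim y+e_i$ implies $x\sim y$. By (C.2),

$$x+\beta_i\sim x+e_i+\alpha_i\sim y+e_i+\alpha_i\sim y+\beta_i,$$

uniformly over the values of $(\alpha_i,\beta_i)$. Put $F=|f(\cdot+x)-f(\cdot+y)|$ and $U=U(\beta_i)$. Then $(1+U)F(n)\approx0$. For fixed $u$, apply the identity

$$1=\sum_{l<u}(-U)^l(1+U)+(-U)^u$$

to $F$. By Lemma 1(i)–(iii), $EF(n)$ is at most a negligible quantity plus $Ck^{-\varepsilon u/2}$. Since $u$ is arbitrary, the claim follows.

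Now let $b$ be any move with $|b|\le\ell$. Write it as a sum of at most $r\ell$ members of $\mathcal B$, and let $y$ be the sum of their negative parts. Then $b^-+y\sim b^++y$. Removing the points of $y$ one by one gives $b^-\sim b^+$. By (2.1),

$$E\operatorname{osc}_\ell f(n)\le\sum_{Ab=0,\ |b|\le\ell}m^{b^-}E|f(n+b^+)-f(n+b^-)| ,$$

and the number of terms is moderate. □

PROOF OF PROPOSITION 2. By Lemma 3, $\operatorname{osc}_\ell f(n)\approx0$ for every fixed $\ell$. Write $n=n^1+n^2$, with $n^1$ and $n^2$ independent and distributed as $\mathscr P(m/2)$. Regard them as one table on two copies of $I$, with the switches in the first copy. Condition (R) holds by Lemma 1(iii), and Proposition 3 gives

$$E[f(n)\mid S,n^2]\approx E[f(n)\mid S].\tag{4.5}$$

*Planting switches.* Put $L=k^{\varepsilon/2}$. Independently for each $v$, take the following independent objects: a Poisson variable $K_v$ of mean $2L$, copies $(\gamma_{vl}^+,\gamma_{vl}^-)$, $l\ge1$, of the switch, and uniform signs $\sigma_{vl}$. Let

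$$z=\sum_v\sum_{l\le K_v}\gamma_{vl}^{\sigma_{vl}} .$$

This table has the form required in Proposition 4, with

$$w=m/2,\qquad\rho_x=L\sum_v\{\Pr(\gamma_v^+=x)+\Pr(\gamma_v^-=x)\},\qquad\theta=Ck^{-\varepsilon/2}.$$

So we may couple the variables in such a way that $n^2=\xi+z$ except with negligible probability. Here $\xi$ is independent of the variables defining $z$, and $n^1$ is independent of all of these and of $n^2$. Put $\tilde n=n^1+\xi+z$.

Let $\Omega$ consist of $\xi$ and all the pairs $(\gamma_{vl}^+,\gamma_{vl}^-)$. Let $g_v^+$ and $g_v^-$ count the plus and minus signs among the first $K_v$. The $g_v^\pm$ are independent Poisson variables of mean $L$. Thus $(n^1,g)$ is a Poisson table, independent of $\Omega$, on $I$ together with new cells $v^+$ and $v^-$.

Give the cells $i$, $v^+$ and $v^-$ the columns $(a_i,0)$, $(s_v,e_v)$ and $(0,e_v)$. The margins of the new table are

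$$S'=\Big(An^1+\sum_vg_v^+s_v,\ K\Big),\qquad K=(K_v)_v .$$

Since

$$A\tilde n=An^1+\sum_vg_v^+s_v+A\xi+\sum_v\sum_{l\le K_v}A\gamma_{vl}^-,$$

the vector $S'$ is a function of $(A\tilde n,K,\Omega)$.

The new table satisfies (R), with $J_1=I$ and $\eta=L^{-1/2}$. As basis take the vectors $(s_v,0)$ and $(0,e_v)$. As switches take the nonrandom pairs $(e_{v^+},e_{v^-})$ and $(e_{v^-},0)$.

*Transferring $f$.* Put $\bar f=E[f(\tilde n)\mid n^1,g,\Omega]$. Given these variables, the first $K_v$ signs are arranged uniformly, independently over $v$. A conditionally independent arrangement is obtained by applying uniform permutations, hence by at most $\sum_vK_v$ transpositions. Each transposition changes $\tilde n$ by a move of size at most $4r$. Given $K$ and the permutations, each intermediate table has the same law as $\tilde n$. Therefore

$$E|f(\tilde n)-\bar f|\le E\Big[\sum_vK_v\,\operatorname{osc}_{4r}f(\tilde n)\Big],$$

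which is negligible by the Schwarz inequality.

A move of size $\ell$ in the new table preserves $K$. It can be realized by changing $n^1$ and flipping the required number of uniformly chosen signs. This leaves the arrangement uniform and changes $\tilde n$ by a move of size at most $2r\ell$. Hence

$$\operatorname{osc}_\ell\bar f\le E[\operatorname{osc}_{2r\ell}f(\tilde n)\mid n^1,g,\Omega]\approx0 .$$

*Conclusion.* Proposition 3, applied conditionally on $\Omega$, gives

$$E[\bar f\mid S',n^1,\Omega]\approx E[\bar f\mid S',\Omega].$$

Because the $s_v$ are linearly independent, $S'$ and $n^1$ determine $g$. So the left side is $\bar f$. We have thus shown that

$$f(n)\approx\Phi(S,K,\Omega)$$

for some bounded function $\Phi$.

Take conditional expectations given $(S,n^2,K,\Omega)$. Since $n^1$ is independent of $(n^2,K,\Omega)$, this yields $E[f(n)\mid S,n^2]\approx\Phi(S,K,\Omega)\approx f(n)$. Now use (4.5). □

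PROOF OF PROPOSITION 1. If the assertion fails for some $q$, there is a sequence of models and times $T$ such that $1/T$ is negligible and $\delta(T)>k^{-q}$. We show that $\delta(T)$ is negligible.

Let $n_0=n,n_1,n_2,\dots$ now denote the successive states of the chain. Let $\mathcal I_t$ be the mutual information of $n_0$ and $n_t$. The entropy of $n$ is at most $\sum(1+m_i)$, so $\mathcal I_t-\mathcal I_{t+1}$ is negligible for some $t<T$. By stationarity and the Markov property, this difference is the expected Kullback–Leibler divergence of $Q^t(n_1,\cdot)$ from $Q^{t+1}(n_0,\cdot)$. By Pinsker's inequality their expected total variation distance is negligible. Since $\Pr(n_1=n_0\mid n_0)\ge\frac12$, the same is true with $n_0$ in place of $n_1$. Hence

$$E\|Q^t(n_0,\cdot)-Q^t(n_1,\cdot)\|_{TV}\quad\text{is negligible}.\tag{4.6}$$

We use correlated sampling [cf. Kleinberg and Tardos (2002)]. Attach to each table $y$ a standard exponential variable $\chi_y$ and a uniform sign $\sigma_y$, all independent and independent of the chain. Let $Y(x)$ minimize $\chi_y/Q^t(x,y)$ over $y$, and put $f(x)=\sigma_{Y(x)}$. Then $Y(x)$ has law $Q^t(x,\cdot)$. If $\Delta$ is the total variation distance between $Q^t(x,\cdot)$ and $Q^t(x',\cdot)$, then

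$$\Pr(Y(x)=Y(x'))\ge\frac{\sum_y\min\{Q^t(x,y),Q^t(x',y)\}}{\sum_y\max\{Q^t(x,y),Q^t(x',y)\}}=\frac{1-\Delta}{1+\Delta}.$$

Consequently

$$\Delta\le\Pr(Y(x)\ne Y(x'))=E|f(x)-f(x')|\le2\Delta .$$

By (4.6), the expectation of $\mathcal E(f)$ is negligible. Proposition 2 therefore applies to $f$ outside an event of negligible probability. Let $n'$ be a conditionally independent copy of $n$ given $S$. Since $\pi_S$ is stationary,

$$\delta(T)\le\delta(t)\le E\|Q^t(n,\cdot)-Q^t(n',\cdot)\|_{TV}\le E|f(n)-f(n')|,$$

and the right side is negligible. □

## 5. Proofs—hierarchical models

We verify (C.1)–(C.3), with $\varepsilon/2$ in place of $\varepsilon$ and a sufficiently large fixed $r$. Let $\underline m$ be the lower bound for the $m_i$ in part (a) or (b). Decreasing $\varepsilon$, we may assume $\underline m\le1$.

If $b$ is a move, then $\sum_ib_ie_{(i_G,o)}=0$ for every $G\in\mathfrak F$, since the $G$-margin of $b$ vanishes. Hence $b=\sum_ib_i\,b(i,o)$ for any fixed cell $o$. This proves (C.1).

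For (C.3) we need a basis that does not concentrate on any one margin. Put $h=\lceil k^{\varepsilon/(2d)}\rceil$. Arrange the levels of each factor in a tree with root 1, in which $x\ge2$ has parent $x'=\lceil x/h\rceil$. The depth is bounded, and each level has at most $h$ children.

For $F\subseteq\{1,\dots,d\}$ and $x\in\prod_{j\in F}\{2,\dots,k_j\}$, put $v=(F,x)$ and

$$y_v=\bigotimes_{j\in F}(e_{x_j}-e_{x_j'})\otimes\bigotimes_{j\notin F}e_{z_j},\qquad z_j\equiv\sum_{l\in F}x_l\pmod{k_j}.$$

Let $V$ consist of the $v$ with $F\in\mathfrak F$, and put $s_v=Ay_v$. Let $\mathcal R$ be the set of pairs $(v,i)$ with $v\in V$ and $i$ in the support of $y_v$.

**LEMMA 4.** (i) *The $s_v$, $v\in V$, are linearly independent, and each $a_i$ is an integer combination of them with $\sum_v|c_{iv}|\le C$.*

(ii) *For each proper subset $G$ of the factors, at most $Ch^dk^{d-1-|G|}$ pairs $(v,i)\in\mathcal R$ have a prescribed value of $i_G$.*

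PROOF. (i) Let $y_v^0$ be defined like $y_v$, but with all $z_j=1$. As $F$ ranges over all subsets, the $y_v^0$ form a tensor product basis of $\mathbb Z^I$. Because the trees have bounded depth, each $e_i$ is a sum of boundedly many of them. For the same reason, $y_v-y_v^0$ is a sum of boundedly many $y^0_{(\bar F,\bar x)}$ with $\bar F\supsetneq F$.

By downward induction on $|F|$, each $e_i$ is a bounded integer combination of the $y_v$. Those with $F\notin\mathfrak F$ are annihilated by $A$. The remaining images span the column space of $A$. Its dimension is

$$\sum_{F\in\mathfrak F}\prod_{j\in F}(k_j-1)=|V|$$

[Haberman (1974)], so they are independent.

(ii) Fix $F\in\mathfrak F$. For $j\in F\cap G$ there are at most $h+1$ choices of $x_j$. If $F\cup G$ is a proper subset, at most $d-1-|G|$ further coordinates of $x$ remain. Otherwise exactly $d-|G|\ge1$ remain. In that case $G\setminus F\ne\emptyset$, since $F$ is a proper subset. So some $z_j$ is prescribed, and this leaves boundedly many choices for the last coordinate. □

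We shall construct pairs $(\alpha_i,\beta_i)$ of bounded size, with $e_i+\alpha_i$ joined to $\beta_i$ by boundedly many basic moves. For $\tau=\alpha$ and $\tau=\beta$, and for all $x\ne0$, they will satisfy

$$\Pr(\tau_i\ge x)\le Ck^{-\varepsilon}\underline m^{|x|},\qquad\sum_{(v,i)\in\mathcal R}\Pr(\tau_i\ge x)\le Ch^dk^{-\varepsilon}\underline m^{|x|}.\tag{5.1}$$

This suffices. The first bound gives (C.2). For (C.3), note that $A(\beta_i-\alpha_i)=a_i$. Draw independent pairs for the cells in the support of $y_v$, whose entries are $\pm1$, and put

$$\gamma_v^+=\sum_{(y_v)_i=1}\beta_i+\sum_{(y_v)_i=-1}\alpha_i,\qquad\gamma_v^-=\sum_{(y_v)_i=1}\alpha_i+\sum_{(y_v)_i=-1}\beta_i .$$

Then $A\gamma_v^+-A\gamma_v^-=s_v$. If $\gamma_v^\pm\ge x$, then $x$ splits, in one of boundedly many ways, into parts contained in the independent summands. Apply the second bound of (5.1) to one nonzero part, and the first bound to the other nonzero parts. This gives

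$$\sum_v\Pr(\gamma_v^\pm\ge x)\le Ch^dk^{-\varepsilon}\underline m^{|x|}\le Ck^{-\varepsilon/2}m^x .$$

PROOF OF THE THEOREM, PART (a). Choose $o\in I$ uniformly. Let

$$\beta_i=\sum_{G\in\mathfrak F}\max(\mu_G,0)\,e_{(i_G,o)},\qquad\alpha_i=\sum_{G\in\mathfrak F}\max(-\mu_G,0)\,e_{(i_G,o)} .$$

Then $e_i+\alpha_i-b(i,o)=\beta_i$. Since $\sum_G\mu_G=1$, both tables have size at most $\mu$.

A given cell equals $(i_G,o)$ with probability at most $k^{-(d-|G|)}\le k^{-1}$, and only if it agrees with $i$ on $G$. By Lemma 4(ii), the two left sides of (5.1) are therefore at most $C/k$ and $Ch^d/k$. They vanish if $|x|>\mu$. If $|x|\le\mu$, then $\underline m^{|x|}\ge k^{-1+\varepsilon}$. So (5.1) holds, and Proposition 1 applies. □

PROOF OF THE THEOREM, PART (b). Now $d=3$ and $\underline m=k^{-1+\varepsilon}$. We use a chain of cubes, suggested by the walk of Jacobson and Matthews (1996) on Latin squares.

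Fix an integer $R\ge1/\varepsilon$. Put $o^0=i$, and let $o^1,\dots,o^R$ be independent uniform cells. For $1\le t\le R$ and $j=1,2,3$, define two cells:

- $P_{tj}$ is $o^{t-1}$ with its $j$th coordinate replaced by $o_j^t$;
- $N_{tj}$ is $o^t$ with its $j$th coordinate replaced by $o_j^{t-1}$.

Let $\alpha_i$ have one point at each of the $3R$ positions $N_{tj}$. Let $\beta_i$ have one point at each $P_{tj}$ and one at $o^R$. The move $-b(o^{t-1},o^t)$ replaces $o^{t-1}$ and the three $N_{tj}$ by $o^t$ and the three $P_{tj}$. These moves, for $t=1,\dots,R$, turn $e_i+\alpha_i$ into $\beta_i$.

If $\tau_i\ge x$, some set $T$ of $|x|$ positions is matched with the points of $x$. There are boundedly many such matchings. Each prescribes the values of the variables $o_j^t$ that occur in $T$. Call $t$ the *stage* of $o^t_j$. Suppose that $u$ of these variables have stage at least 1 and $g$ have stage 0.

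The matching has probability at most $k^{-u}$. By Lemma 4(ii), it is compatible with at most $Ch^3k^{2-\min(g,2)}$ pairs in $\mathcal R$. We claim that

$$u+\min(g,2)\ge|T|+2,\tag{5.2}$$

unless $T$ consists of all positions of $\beta_i$. Let $t_0$ be the least step represented in $T$, if there is one.

*Positions of $\alpha_i$.* A step $t$ that contributes $c\ge1$ positions involves $\min(c+1,3)\ge c$ variables of stage $t$. Step $t_0$ involves, in addition, $c$ variables of stage $t_0-1$. Since $\min(c+1,3)+\min(c,2)\ge c+2$ for $c=1,2,3$, (5.2) holds.

*Positions of $\beta_i$, with $o^R\notin T$.* Assign to each $P_{tj}\in T$ the variable $o_j^t$. Step $t_0$ involves at least two further variables, of stage $t_0-1$. This gives (5.2).

*Positions of $\beta_i$, with $o^R\in T$.* We now need three unassigned variables. Let $t$ be the last step at which some $P_{tj}$ is missing from $T$. All three variables of stage $t$ occur in $T$, through the complete step $t+1$ or through $o^R$. If $T$ has no position $P_{t'j'}$ with $t'\le t$, these three are unassigned. Otherwise $t_0\le t$, and we take $o_j^t$ together with two variables of stage $t_0-1$. Again (5.2) holds.

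When (5.2) holds, the matching contributes at most $k^{-|T|}$ to the first left side of (5.1), and at most $Ch^3k^{-|T|}$ to the second. Moreover $k^{-|T|}\le k^{-\varepsilon}\underline m^{|T|}$.

In the exceptional case $|T|=3R+1$, $u=3R$ and $g=3$. The contributions are then at most $k^{-3R}$ and $Ch^3k^{-3R}$. Since $3R\varepsilon\ge1$, we have $k^{-3R}\le k^{-\varepsilon}\underline m^{3R+1}$. This proves (5.1), and Proposition 1 applies. □

## 6. Discussion

We first give the example showing that the exponent in part (b) cannot be improved. The argument on the growth of groups follows an idea of Aizenman and Lebowitz (1988).

PROOF OF THE THEOREM, PART (c). Put $\lambda=k^{-\varepsilon}$ and $N=E|n|=k^2\lambda$. Call a set of $w$ points of $n$ *tight* if it uses at most $w+2$ levels, counted over all three factors. For fixed $w$, the expected number of tight sets is

$$O\big(k^{w+2}(\lambda/k)^w\big)=O(k^2\lambda^w).$$

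Fix an integer $w_0>2/\varepsilon$. With probability tending to one, there is no tight set with size between $w_0$ and $4w_0$. Also, at most $N\lambda$ points lie in tight sets with size between 4 and $w_0$.

Follow any sequence of basic moves from $n$. At the start each point is a group. Each move merges the groups of the four points that it removes, and gives the four new points to the merged group. A group always has the same margins as the original points merged into it, so it uses the same levels.

Any two of the four removed points share a level, and these six levels are distinct. So if 2, 3 or 4 groups are merged, at least 3, 5 or 6 levels, respectively, belong to more than one of them. By induction every group is tight. The size of the largest group at most quadruples in one move, so it never reaches $w_0$. A point that is ever moved belongs to a group of size at least 4. Hence all but $N\lambda$ specified points stay fixed.

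The set $\mathcal C(n)$ of reachable tables thus has at most $(k^3)^{N\lambda}=e^{o(N)}$ members. Each has probability at most $k^{-(1+\varepsilon)|n|}$. Therefore, with probability tending to one,

$$P(\mathcal C(n))\le\exp\{-(1+\varepsilon+o(1))N\log k\}.$$

Let $N'=\lfloor N+N^{2/3}\rfloor$. Tables of size at most $N'$ have at most

$$\binom{k^2+N'}{N'}^3=\exp\{(3\varepsilon+o(1))N\log k\}$$

different margins. So, with probability tending to one, the observed fiber has probability at least $\exp\{-(3\varepsilon+o(1))N\log k\}$. Since $\varepsilon<1/2$, it follows that $\pi_S(\mathcal C(n))\to0$ in probability. The chain never leaves $\mathcal C(n)$. □

Parts (a) and (b) show in particular that, under their hypotheses, basic moves connect almost all of the conditional mass on almost every fiber. This is compatible with the negative results quoted in Section 1, which concern specially constructed margins.

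The results have several limitations. The exponent $C$ has not been computed, and the proof would give a value too large to recommend a run length. The guarantee is for tables generated by the model or by contiguous alternatives. It says nothing about the chain started at a table from a distant alternative. Tables in which some factor keeps a bounded number of levels are not covered by the theorem.

For the three-way model we do not know what happens when the expected two-way margins are constant or logarithmic in $k$. For other models the exponent $1/\mu$ need not be optimal, as part (b) shows. Improving it is a combinatorial problem: by Proposition 1 it is enough to find chains of moves that satisfy (5.1) for a smaller $\underline m$.
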